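# DP-SC: Exact Convergence at the Optimal Linear Rate in Differentially Private Optimization via Stereographic Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) optimizers add Gaussian noise whose scale is a multiple $\sigma$ of a clipping threshold. The recent DP-C4 method seeks exact convergence at constant $\sigma$ by letting its thresholds vanish. However, its guaranteed contraction degenerates as the target error shrinks, and its thresholds disclose the data. We propose DP-SC, which replaces clipping by a stereographic projection, so that one noisy release steers both the iterate and the threshold. On smooth strongly convex problems in $\mathbb R^d$, its mean squared error converges linearly to zero, with factor $1-1/((d+2)\sigma^2+2)$ per round. No bound on the gradients or their variance is needed. We prove that no algorithm with the same privacy guarantee has a worst-case factor below $\exp(-1/((d+2)\sigma^2))$. A per-sample variant, DP-SC$^+$, attains the same leading constant on large datasets and converges without bias on nonconvex problems. We also determine the minimax privacy budget across the high- and low-privacy regimes.

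## 1 Introduction

**Background:** DP-SGD (Abadi et al., 2016) limits each record's influence to a threshold $C$ and adds noise of scale $\sigma C$. For strongly convex problems with $N$ records and constant $\sigma$, the best general guarantees we know give squared error of order $d\sigma^2/(N^2T)$ after $T$ rounds. This is minimax when the total privacy budget is bounded (Bassily et al., 2014; Wang et al., 2017).

Attempts to do better fall into three groups.

1. Thresholds or noise levels can be adapted privately (Andrew et al., 2021). The relative Gaussian mechanism (Hendrikx et al., 2024) converges linearly, but to a positive floor.
2. Gradient differences reduce sensitivity (Arora et al., 2023; Murata & Suzuki, 2023), and error feedback removes clipping bias (Zhang et al., 2023; Khirirat et al., 2023; Islamov et al., 2025). A noise term remains.
3. Nearly exponential accuracy is known when all losses share a minimizer (Asi et al., 2022). Exponential accuracy is known for a single release with non-Gaussian staircase noise (Geng & Viswanath, 2013).

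The closest work is DP-C4 (Anonymous), which asks whether noise and clipping bias can vanish together. Its main theorem contracts a Lyapunov function only down to a preset tolerance, at a speed proportional to at most the square of that tolerance. We also show that the algorithm is not private. The following question therefore remains:

*Can a private method with a constant noise multiplier converge linearly to the exact minimizer, and what is the best possible rate?*

**Our Contributions:** It can, and we identify the rate with its leading constant.

- **Exact Linear Convergence:** DP-SC needs $(d+2)\sigma^2+2$ rounds per factor $e$ of mean squared error (Theorem 1). Reaching error $\alpha$ takes $O(\log(1/\alpha))$ rounds, against order $\alpha^{-2}$ in earlier bounds.
- **Matching Lower Bound:** Asymptotically, $(d+2)\sigma^2$ rounds per factor $e$ are necessary, in every dimension (Theorem 2).
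- **Privacy Guarantee:** All iterates and thresholds may be published (Theorem 3). A staged version attains the minimax privacy budget, with sharp constants in two limits (Theorem 4).
- **Per-Sample Extension:** DP-SC$^+$ evaluates individual gradients only at public points. It recovers the optimal leading constant as $N$ grows (Theorem 5), and has an $O(1/T)$ nonconvex rate with no bias term (Theorem 6).

## 2 Preliminaries

### 2.1 Problem Setup and Assumptions

**Problem Setup:** We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** Each $f_i$ is $\mu$-strongly convex.

Write $\kappa=L/\mu$, $x^\star=\arg\min f$ and $f^\star=\inf f$. Let $\mathcal P(R,\tau)$ be the class of datasets that satisfy both assumptions, $\|x^0-x^\star\|\le R$ and $\max_i\|\nabla f_i(x^\star)\|\le\tau$. Only Theorems 2 and 4 use this class.

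Two datasets are *neighbors* if one results from the other by replacing a record with an empty record $\perp$ (Kairouz et al., 2021). Accuracy is required on datasets without empty records. Let $F$ be the standard normal distribution function.

**Definition 1 (Gaussian DP; Dong et al., 2022).** An algorithm $\mathcal A$ is $\nu$-GDP if, for all neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal A(D)\in E]\le F\big(F^{-1}(\Pr[\mathcal A(D')\in E])+\nu\big).\tag{1}$$
We call $\nu^2$ the *budget*.

The map $p\mapsto F(F^{-1}(p)+\nu)$ is increasing and concave, since its derivative is $\exp(-\nu F^{-1}(p)-\nu^2/2)$.

**Definition 2 (Round).** A round with multiplier $\sigma$ releases a query plus $\mathcal N(0,\sigma^2C^2I)$. Here $C$ depends only on earlier releases, and the query changes by at most $C$ in norm between neighbors.

We use three facts from Dong et al. (2022). A round is $(1/\sigma)$-GDP. Budgets add under adaptive composition. Finally, $\nu$-GDP implies $(\nu^2/2+\nu\sqrt{2\log(1/\delta)},\delta)$-DP.

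### 2.2 DP-SGD and DP-C4

**DP-SGD:** Let $\operatorname{clip}(z,C)$ be the projection of $z$ onto the ball of radius $C$. DP-SGD releases $\sum_i\operatorname{clip}(\nabla f_i(x),C)$ in each round. Individual gradients need not vanish at $x^\star$, so shrinking $C$ creates bias.

**DP-C4:** This method keeps an anchor $w^k$. It clips the differences $\nabla f_i(x^k)-\nabla f_i(w^k)$, and clips $\nabla f_i(w^k)$ at $C_{2k}=\min\{C,C_2\|\nabla f(w^k)\|\}$. The averaged anchor term receives noise of scale $\sigma_2C_{2k}$, so $\sigma_2$ corresponds to our $\sigma/N$.

For a tolerance $\alpha$ and a variance bound $\tau$, its Theorem 1 needs $C_2\ge1+\tau/\alpha$ and a step size below $1/(8LC_2^2)$. The stated contraction factor therefore exceeds $1-\alpha^2/(8\kappa\tau^2)$. That theorem also assumes globally bounded gradients, which no strongly convex function on $\mathbb R^d$ has. In addition, $C_{2k}$ is computed directly from the data.

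**Proposition 1.** *Let $C,C_2,\sigma_2>0$ and $T\ge1$. Under replacement of one record, DP-C4 (Algorithm 3 of that paper) is not $(\epsilon,\delta)$-DP for any $\epsilon<\infty$ and $\delta<1$.*

## 3 Method: DP-SC

### 3.1 High-Level Idea

We keep a public state $(x,r)\in\mathbb R^d\times(0,\infty)$, where $r$ acts as the threshold. For a target $w\in\mathbb R^d$ with uncertainty $h\ge0$, define a potential and a signal:
$$\phi_{w,h}(x,r)=\frac{r^2+h^2+\|w-x\|^2}{2r},\qquad \mathcal S_{w,h}(x,r)=\Big(\frac{w-x}{\phi_{w,h}(x,r)},\ 1-\frac r{\phi_{w,h}(x,r)}\Big).$$
We omit $h$ when it is zero.

The vector $\mathcal S_w\in\mathbb R^{d+1}$ is the inverse stereographic projection of $(w-x)/r$. Its first $d$ coordinates point toward $w$. Its last coordinate reports whether $r$ is too large or too small, which is the information that ordinary clipping discards.

For $v=(\bar v,v_0)\in\mathbb R^d\times\mathbb R$, let $\Gamma(v)=\sqrt{1+\|v\|^2}$ and define the move
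$$\mathcal M(x,r;v)=(x+r^+\bar v,\ r^+),\qquad r^+=\frac r{\Gamma(v)-v_0}.$$

**Lemma 1 (Stereographic Clipping).** *With functions evaluated at $(x,r)$ unless shown otherwise:*

- *(a) $\phi_{w,h}\ge\max\{\|w-x\|,r/2\}$ and $\|\mathcal S_{w,h}\|^2=1-h^2/\phi_{w,h}^2$.*
- *(b) $\phi_{w,h}(\mathcal M(x,r;v))=\phi_{w,h}\cdot\big(\Gamma(v)-\langle v,\mathcal S_{w,h}\rangle\big)$.*
- *(c) If $\|w-y\|\le h$, then $\phi_y^2\,(1-\langle\mathcal S_{w,h},\mathcal S_y\rangle)\le2h^2$.*
- *(d) If $\Delta\ge0$ and $\|x'-y'\|\le\|x-y\|+\Delta$, then $\phi_{y'}(x',r+\Delta)\le\phi_y+\Delta$.*

The geometry is classical. The map $\mathcal M$ is a geodesic step in the hyperbolic half-space, and $\log\phi_y$ is a Busemann function (Bridson & Haefliger, 1999).

Refining an estimate through a Gaussian channel goes back to Schalkwijk & Kailath (1966). Their messages are bounded only on average, which does not give Definition 2. Related adaptive scales appear in quantized control (Brockett & Liberzon, 2000), quantized gradient descent (Lin et al., 2020) and private mean estimation (Biswas et al., 2020).

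### 3.2 DP-SC Algorithm

The target is the anchor of L-Katyusha (Kovalev et al., 2020), a variance-reduced solver whose state is never released. Like DP-C4, we compute $\|\nabla f(w^k)\|$. We use it inside the bounded signal, so it does not affect the noise scale.

> **Algorithm 1 (DP-SC)**
>
> **Input:** $x^0=w^0$, any $r^0>0$, multiplier $\sigma$, integer $s\ge1$. Set $\eta=1/((d+2)\sigma^2+2)$.
>
> **For** $k=0,1,\dots$:
> 1. Set $h^k=\|\nabla f(w^k)\|/\mu$ and $u^k=\mathcal S_{w^k,h^k}(x^k,r^k)$. If a record is empty, set $u^k=0$.
> 2. Release $\tilde u^k=u^k+\sigma\xi^k$, where $\xi^k\sim\mathcal N(0,I_{d+1})$.
> 3. Set $(x^{k+1},r^{k+1})=\mathcal M(x^k,r^k;\eta\tilde u^k)$.
> 4. Advance L-Katyusha by $s$ steps, and let $w^{k+1}$ be its anchor.

### 3.3 Solution-Calibrated Property of DP-SC

Noise acts multiplicatively on the potential. The only additive error comes from the uncertainty of the target.

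**Lemma 2 (One-Step Contraction).** *Let $u$ be an average of signals $\mathcal S_{w_j,h}(x,r)$ with $\|w_j-y\|\le h$. Let $\varsigma>0$, $\eta=1/((d+2)\varsigma^2+2)$ and $\xi\sim\mathcal N(0,I_{d+1})$. Then*
$$\mathbb E\,\phi_y\big(\mathcal M(x,r;\eta(u+\varsigma\xi))\big)^2\le(1-\eta)\,\phi_y(x,r)^2+6\eta h^2.$$

### 3.4 Convergence Analysis

We use the L-Katyusha convergence theorem of Kovalev et al. (2020), with their parameters and their Lyapunov function multiplied by a constant.

**Fact 1.** *Under Assumptions 1–2, L-Katyusha maintains $w$ and $\nabla f(w)$ with one initial pass and $O(1)$ expected component gradients per step. It has a Lyapunov function $\Psi\ge\frac{2L}{\mu^2}(f(w)-f^\star)$, initially $O(\kappa^2\|x^0-x^\star\|^2)$. Each step multiplies $\mathbb E\Psi$ by at most $1-\theta_0$, where $1/\theta_0=O(N+\sqrt{N\kappa})$.*

Let $\Psi^k$ be its value in round $k$, and put $\theta=1-(1-\theta_0)^s$.

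**Theorem 1 (Strongly Convex Case).** *Suppose Assumptions 1–2 hold, and let $\sigma>0$ be arbitrary. Define*
$$\Phi^k=\mathbb E\,\phi_{x^\star}(x^k,r^k)^2+\frac{12\eta}\theta\,\mathbb E\Psi^k.$$
*Then for every $k\ge0$,*
$$\mathbb E\|x^k-x^\star\|^2\le\Phi^k,\qquad\Phi^{k+1}\le\max\{1-\eta,\ 1-\theta/2\}\,\Phi^k,\tag{2}$$
*and $(x^k,r^k)\to(x^\star,0)$ almost surely. If $(d+2)\sigma^2\ge1$ and $s=\lceil4\eta/\theta_0\rceil$, then*
$$\mathbb E\|x^T-x^\star\|^2\le\Big(1-\frac1{(d+2)\sigma^2+2}\Big)^T\Phi^0.\tag{3}$$
*In that case, mean squared error $\alpha^2\le\Phi^0/2$ costs $O\big((N+\sqrt{N\kappa}+d\sigma^2)\log(\Phi^0/\alpha^2)\big)$ expected component gradients.*

No parameter depends on a tolerance or a horizon. The noise term in the gradient count is additive and does not involve $\kappa$. The next theorem shows that the rate is sharp.

**Theorem 2 (Lower Bound).** *Let $a=\tau/\mu\le R$. Take either $\varrho=ma/N$ with $m\in\{1,\dots,N\}$, or $(m,\varrho)=(N,R)$. For every $\nu$-GDP algorithm, some dataset in $\mathcal P(R,\tau)$ makes its output $\hat x$ satisfy*
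$$\mathbb E\|\hat x-x^\star\|^2\ge\frac{\varrho^2}2\,(6+3m\nu)^{-2/d}\exp\Big(-\frac{m^2\nu^2}{d+2}\Big).\tag{4}$$

Take $\tau>0$, $m=1$ and $\nu^2=T/\sigma^2$. Together with (3), this places the optimal asymptotic number of rounds per factor $e$ **between $(d+2)\sigma^2$ and $(d+2)\sigma^2+2$**. The lower bound allows any noise distribution and unlimited computation.

### 3.5 Privacy Analysis

**Theorem 3 (Noise Level).** *For arbitrary differentiable losses, the releases of any $T$ rounds of DP-SC, or of DP-SC$^+$ below, are jointly $(\sqrt T/\sigma)$-GDP.*

This is the guarantee of full-batch DP-SGD with the same multiplier. If neighbors instead differ by replacement, the parameter doubles for both methods. Theorem 2 holds in that convention too, so the exponent $1/((d+2)\sigma^2)$ is then within a factor four of the best possible for arbitrary mechanisms.

Bound (3) is useful once $T\gtrsim d\sigma^2$, and it does not exploit averaging over records. A staged use of Lemma 2 covers small budgets as well.

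**Theorem 4 (Minimax Budget).** *Let $a=\tau/\mu\le R$ and $0<\alpha\le R/120$. Let $\mathcal B^\star$ be the infimum of the budgets at which $\mathbb E\|\hat x-x^\star\|^2\le\alpha^2$ is achievable on all of $\mathcal P(R,\tau)$. Put*
$$\mathcal B=(d+2)\left[\frac1{N^2}\log\Big(1+\frac{R^2}{a^2+\alpha^2}\Big)+\log\Big(1+\frac{a^2}{N^2\alpha^2}\Big)\right].$$
*Then $\mathcal B^\star/\mathcal B$ lies between two universal positive constants. It tends to $1$ as $\alpha\to0$, and as $R\to\infty$, with the other parameters fixed. The upper bound uses only Gaussian rounds.*

The error therefore has three phases. It falls exponentially in the budget down to $a$. It then follows the classical law $\alpha^2\asymp a^2d/(N^2\nu^2)$ down to $a/N$, and falls exponentially again below that.

## 4 DP-SC$^+$: A Per-Sample Extension of DP-SC

DP-SC runs a hidden solver on the whole dataset. We now remove it. Each record gets a public state $(g_i,r_i)$ that tracks its anchor gradient. The coupled clipping of DP-C4 is then applied around $g_i$, with a public threshold.

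> **Algorithm 2 (DP-SC$^+$)**
>
> **Input:** $w^0,r^0,\sigma,\gamma,K,\lambda,n_1,n_2$. Set $(g_i,r_i)=(0,r^0)$, $b=0$, and $\eta$ as in Algorithm 1. All $\xi$ are fresh standard Gaussians. Empty records send zero.
>
> **For** epochs $t=0,1,\dots$:
> 1. Repeat $n_1$ times, for all $i$ in one round:
> $$(g_i,r_i)\leftarrow\mathcal M\big(g_i,r_i;\ \eta(\mathcal S_{\nabla f_i(w^t)}(g_i,r_i)+\sigma\xi_i)\big).$$
> 2. Set $b\leftarrow b/K$ and $x\leftarrow w^t$.
> 3. Repeat $n_2$ times, with $C=L\|x-w^t\|+\lambda b$:
> $$x\leftarrow x-\frac\gamma N\Big(\sum_ig_i+\sum_i\operatorname{clip}(\nabla f_i(x)-g_i,C)+\sigma C\xi\Big).$$
> 4. Set $w^{t+1}=x$ and $\Delta_{t+1}=L\|w^{t+1}-w^t\|$. Add $\Delta_{t+1}$ to $b$ and to every $r_i$.

Write $\psi_i=\phi_{\nabla f_i(w^0)}(0,r^0)$ and $\bar\psi=\frac1N\sum_i\psi_i$.

**Theorem 5 (Per-Sample Strongly Convex Case).** *Suppose Assumptions 1–2 hold. Let $\ell>3$ satisfy $N\ge16\kappa^2\ell e^\ell$, and choose*
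$$K=e^{\ell/2},\quad\lambda=\sqrt N,\quad\gamma=\frac1{L+\mu d\sigma^2/\ell},\quad n_1=\Big\lceil\frac\ell\eta\Big\rceil,\quad n_2=\Big\lceil\frac{2\ell}{\gamma\mu}\Big\rceil.$$
*After $T$ rounds, the latest anchor $w$ satisfies*
$$\mathbb E\|w-x^\star\|^2\le\Big(K\|w^0-x^\star\|+\frac{\sqrt N\,\bar\psi}L\Big)^2e^{-T/T_0},\qquad T_0=\frac{\ell+2}{\ell-3}\big((d+2)\sigma^2+2\kappa+2\big).$$

As $N/\kappa^2\to\infty$, we may let $\ell\to\infty$. Then $T_0=(1+o(1))(d+2)\sigma^2+O(\kappa)$, and the noise term matches Theorem 2.

**Theorem 6 (Nonconvex Case).** *Suppose Assumption 1 holds and $f^\star>-\infty$. Choose $n_1=n_2=K=1$, $\lambda=0$ and $\gamma=\eta/(4L)$, so that each epoch uses one round. Put $\Lambda=f(w^0)-f^\star+\frac1{2LN}\sum_i\psi_i^2$. For every $N$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{8L\Lambda\,((d+2)\sigma^2+2)}T.$$
*If also $\|\nabla f\|^2\ge2\mu(f-f^\star)$ with $0<\mu\le L$, then $\mathbb Ef(w^T)-f^\star\le(1-\eta\mu/(4L))^T\Lambda$.*

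## 5 Algorithm Comparison

Table 1 lists the dependence on the target error $\alpha$ or the number of rounds $T$, with all other parameters fixed.

*Table 1: Guarantees at a constant noise multiplier.*

| Method | Rounds to error $\alpha$ (strongly convex) | Squared gradient (nonconvex) | Gradient bound needed |
|---|---|---|---|
| Bassily et al. (2014); Wang et al. (2017) | $\tilde O(\alpha^{-2})$ | – | yes |
| Arora et al. (2023) | – | $\tilde O(T^{-2/3})$ | yes |
| DP-C4, as stated (not private) | order $\alpha^{-2}$ or more | $O(T^{-1/2})$ + bias | yes |
| DP-SC | $((d+2)\sigma^2+2)\log\alpha^{-2}+O(1)$ | – | no |
| DP-SC$^+$ | $T_0\log\alpha^{-2}+O(1)$ | $O(T^{-1})$ | no |
| Lower bound | $(1-o(1))(d+2)\sigma^2\log\alpha^{-2}$ | – | – |

## 6 Conclusion

A constant noise multiplier permits linear convergence to the exact minimizer, and the optimal rate is governed by $(d+2)\sigma^2$. Exact convergence has a privacy cost, since the cumulative budget $T/\sigma^2$ grows without bound. By Theorem 4, any method needs a budget of order at least $d$ to get below error $\tau/(\mu N)$. Our improvement on the classical $1/T$ law lies in this weak-privacy regime, and no improvement in order is possible in the middle phase. The results are theoretical, and we report no experiments. Theorem 4 does not bound computation.

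## A Proofs of Convergence Analysis

### A.1 Proof of Lemma 1

Write $z=w-x$ and $\phi=\phi_{w,h}$, so that $2r\phi=r^2+h^2+\|z\|^2$.

**(a)** The bound $\phi\ge r/2$ is immediate, and $\phi\ge\|z\|$ is the AM–GM inequality. Also
$$\phi^2\|\mathcal S_{w,h}\|^2=\|z\|^2+(\phi-r)^2=\phi^2-h^2.$$

**(b)** Since $1+\|\bar v\|^2=(\Gamma-v_0)(\Gamma+v_0)$, the new potential is
$$\frac{r^+(1+\|\bar v\|^2)}2+\frac{h^2+\|z\|^2}{2r^+}-\langle z,\bar v\rangle=\frac r2(\Gamma+v_0)+\Big(\phi-\frac r2\Big)(\Gamma-v_0)-\langle z,\bar v\rangle.$$
This equals $\phi\Gamma-(\phi-r)v_0-\langle z,\bar v\rangle$, as claimed.

**(c)** With $z'=y-x$,
$$\phi\phi_y(1-\langle\mathcal S_{w,h},\mathcal S_y\rangle)=r\phi+r\phi_y-r^2-\langle z,z'\rangle=\frac{h^2+\|w-y\|^2}2\le h^2.$$
Moreover $\|z'\|^2\le2\|z\|^2+2h^2$, so $\phi_y\le2\phi$.

**(d)** For $\rho=\|x-y\|$, Cauchy–Schwarz gives $(\rho+\Delta)^2/(r+\Delta)\le\rho^2/r+\Delta$. Add $r+\Delta$ and divide by two. ∎

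### A.2 Proof of Lemma 2

Let $v=\eta(u+\varsigma\xi)$ and $u_\star=\mathcal S_y(x,r)$. By Lemma 1(a), $\|u\|\le1=\|u_\star\|$. Hence
$$\mathbb E\|v\|^2+\mathbb E\langle v,u_\star\rangle^2\le\eta^2\big(2+(d+2)\varsigma^2\big)=\eta.\tag{5}$$

Gaussian integration by parts gives
$$\mathbb E[\Gamma(v)v]=\eta u\,\mathbb E\Gamma(v)+\eta^2\varsigma^2\,\mathbb E\nabla\Gamma(v).$$
Symmetry under orthogonal maps fixing $u$ gives $\mathbb E\nabla\Gamma(v)=c'\eta u$. We may take $c'\in[0,1]$, because $0\preceq\nabla^2\Gamma\preceq I$ and $\mathbb E\nabla\Gamma(\eta\varsigma\xi)=0$.

Now $1\le\mathbb E\Gamma(v)\le1+\eta/2$, $\eta^2\varsigma^2\le\eta/3$ and $\eta\le1/2$. So $\mathbb E[\Gamma(v)v]=c\,\eta u$ with $1\le c\le3/2$. Expanding the square and using (5),
$$\mathbb E\big(\Gamma(v)-\langle v,u_\star\rangle\big)^2\le1+\eta-2c\eta\langle u,u_\star\rangle\le1-\eta+3\eta\,(1-\langle u,u_\star\rangle).$$
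Multiply by $\phi_y^2$. Apply Lemma 1(b) on the left, and Lemma 1(c), averaged over $j$, on the right. ∎

### A.3 Proof of Theorem 1

Strong convexity gives $\|w^k-x^\star\|\le h^k$. Smoothness gives $(h^k)^2\le\frac{2L}{\mu^2}(f(w^k)-f^\star)\le\Psi^k$. Apply Lemma 2 conditionally on the past, with $y=x^\star$, and then use Fact 1:
$$\Phi^{k+1}\le(1-\eta)\,\mathbb E\phi_{x^\star}(x^k,r^k)^2+\Big(6\eta+\frac{12\eta}\theta(1-\theta)\Big)\mathbb E\Psi^k.$$
The last coefficient equals $\frac{12\eta}\theta(1-\theta/2)$. With Lemma 1(a), this proves (2).

Since $\sum_k\Phi^k<\infty$, we have $\phi_{x^\star}(x^k,r^k)\to0$ almost surely. Thus $(x^k,r^k)\to(x^\star,0)$.

If $(d+2)\sigma^2\ge1$, then $\eta\le1/3$. The chosen $s$ gives $\theta\ge1-e^{-4\eta}\ge2\eta$, which proves (3). The gradient count follows by multiplying $\lceil\eta^{-1}\log(\Phi^0/\alpha^2)\rceil$ rounds by $s\le1+4\eta/\theta_0$. ∎

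### A.4 Proof of Theorem 2

We use a volume argument in the style of sphere-packing bounds for parameter transmission (see Merhav, 2014). Assume $x^0=0$ and $\varrho>0$, and put $t=m\nu$.

Draw $y$ uniformly from the ball of radius $N\varrho/m$. Let $D_y$ contain $m$ copies of $\frac\mu2\|x-y\|^2$ and $N-m$ copies of $\frac\mu2\|x\|^2$. For both choices of $(m,\varrho)$ we have $D_y\in\mathcal P(R,\tau)$. The minimizer $x^\star=my/N$ is uniform in the ball of radius $\varrho$.

Emptying the first $m$ records gives a dataset that does not depend on $y$. (Under replacement, use $D_0$ instead.) For $0<z<\varrho$, the output on that dataset lies within $z$ of $x^\star$ with probability at most $(z/\varrho)^d$, averaged over $y$. Applying (1) $m$ times and then Jensen's inequality gives
$$\Pr[\|\hat x-x^\star\|\le z]\le F\big(F^{-1}((z/\varrho)^d)+t\big)=\Pr[\varrho F(-Y)^{1/d}\le z],\qquad Y\sim\mathcal N(t,1).$$
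Hence the risk, averaged over $y$, is at least $\varrho^2\,\mathbb EF(-Y)^{2/d}$.

The standard Mills ratio bound gives $F(-Y)\ge e^{-Y^2/2}/(3+3|Y|)$. A Gaussian integral gives
$$\mathbb Ee^{-Y^2/d}=\sqrt{\frac d{d+2}}\,e^{-t^2/(d+2)}\ge\frac12e^{-t^2/(d+2)}.$$
Tilting the law of $Y$ by $e^{-Y^2/d}$ produces $Y'\sim\mathcal N(\frac{dt}{d+2},\frac d{d+2})$, for which $\mathbb E|Y'|\le t+1$. By convexity, $\mathbb E(3+3|Y'|)^{-2/d}\ge(6+3t)^{-2/d}$. Multiplying the two estimates proves (4) on average over $y$, and so for some $y$. ∎

### A.5 Proof of Theorem 5

For a real random variable, write $\|X\|_2=(\mathbb EX^2)^{1/2}$. Let $b_t$ and $\psi_{i,t}=\phi_{\nabla f_i(w^t)}(g_i,r_i)$ be the values during line 3 of epoch $t$.

**Tracking errors.** By Lemma 1(b), a round of line 1 multiplies the potential of record $i$ by $\Gamma(v)-\langle v,u\rangle$. Here $v=\eta(u+\sigma\xi_i)$, and $u$ is a unit vector determined by the past.

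By rotation invariance, the conditional joint law of these $N$ factors is a fixed product law. The factors are therefore i.i.d. across records and rounds, and independent of everything that precedes them. By Lemma 2, each has second moment at most $1-\eta$.

Let $\Pi_i^{s,t}$ be the product of the factors of record $i$ in epochs $s,\dots,t$, and put $q_{s,t}=K^{s-t-1}$. Then $\|\Pi_i^{s,t}\|_2\le q_{s,t}$, and $(\Pi_i^{s,t})_i$ is independent of $\Delta_s$. Smoothness and Lemma 1(d) give
$$\psi_{i,t}\le\psi_i\Pi_i^{0,t}+\sum_{s=1}^t\Delta_s\Pi_i^{s,t},\qquad b_t=\sum_{s=1}^t\Delta_sq_{s,t}.\tag{6}$$

**Clipping bias.** In line 3, $\|\nabla f_i(x)-g_i\|\le L\|x-w^t\|+\psi_{i,t}$. So the bias of the gradient estimate has norm at most
$$Z_t=\frac1N\sum_i(\psi_{i,t}-\sqrt Nb_t)_+.$$
By (6) and subadditivity of the positive part,
$$Z_t\le\frac1N\sum_i\psi_i\Pi_i^{0,t}+\sum_{s=1}^t\Delta_sY_{s,t},\qquad Y_{s,t}=\frac1N\sum_i\big(\Pi_i^{s,t}-\sqrt Nq_{s,t}\big)_+.$$

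The inequality $(X-c)_+\le X^2/(4c)$ gives $\mathbb EY_{s,t}\le q_{s,t}/(4\sqrt N)$. Independence across records gives $\operatorname{Var}Y_{s,t}\le q_{s,t}^2/N$. Thus $\|Y_{s,t}\|_2\le2q_{s,t}/\sqrt N$.

Define the deterministic quantities
$$U_t=\frac1L\Big(\sqrt N\bar\psi\,q_{0,t}+\sum_{s=1}^t\|\Delta_s\|_2\,q_{s,t}\Big),\qquad B_t=\big(\mathbb E\|w^t-x^\star\|^2\big)^{1/2},\qquad W_t=B_t+U_t.$$
Since $\Delta_s$ and $Y_{s,t}$ are independent, Minkowski's inequality gives
$$\|Z_t\|_2\le2LU_t/\sqrt N,\qquad\|b_t\|_2\le LU_t.\tag{7}$$

**Inner loop.** Put $\beta=\gamma\mu$, so that $\beta d\sigma^2\le\ell$. Since $\gamma\le1/L$, an exact gradient step multiplies the distance to $x^\star$ by at most $1-\beta$. The biased step, before noise, therefore ends within $(1-\beta)\|x-x^\star\|+\beta Z_t/\mu$ of $x^\star$.

Let $H$ and $H^+$ be the mean squared distances to $x^\star$ before and after one step of line 3. By convexity of the square, and since the noise is centered,
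$$H^+\le(1-\beta)H+\frac{\beta\,\mathbb EZ_t^2}{\mu^2}+\frac{\beta\ell\,\mathbb EC^2}{\mu^2N^2}.$$
By (7), $\mathbb EC^2\le3L^2(H+B_t^2+NU_t^2)$. With $\vartheta=\ell\kappa^2/N\le1/(16K^2)$, we obtain
$$H^+\le(1-\beta)H+\beta\vartheta(3H+3B_t^2+7U_t^2)\le(1-\beta/2)H+7\beta\vartheta W_t^2.$$
After $n_2$ steps, $B_{t+1}^2\le e^{-\ell}B_t^2+14\vartheta W_t^2$. Hence $B_{t+1}\le2W_t/K$.

**Outer loop.** Since $\|\Delta_{t+1}\|_2\le L(B_t+B_{t+1})$ and $K\ge2$,
$$U_{t+1}\le(U_t+B_t+B_{t+1})/K\le2W_t/K.$$
Thus $W_{t+1}^2\le16e^{-\ell}W_t^2\le e^{-(\ell-3)}W_t^2$.

An epoch has
$$n_1+n_2\le\ell\big((d+2)\sigma^2+2\big)+2\kappa\ell+2d\sigma^2+2\le(\ell-3)T_0$$
rounds. For $t=\lfloor T/(n_1+n_2)\rfloor$, this gives $B_t^2\le K^2W_0^2e^{-T/T_0}$, which is the claim. ∎

### A.6 Proof of Theorem 6

We follow the Lyapunov argument of EF21 (Richtárik et al., 2021). Here $C=0$, so line 3 releases nothing. It sets $w^{t+1}=w^t-\gamma g$, where $g=\frac1N\sum_ig_i$.

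Let $V_t=\frac1N\sum_i\psi_{i,t}^2$, with $\psi_{i,t}$ as in A.5. Then $\|g-\nabla f(w^t)\|^2\le V_t$. Let $\mathbb E_t$ condition on the end of epoch $t$. Lemma 1(d), Lemma 2 and Young's inequality give
$$\mathbb E_tV_{t+1}\le\frac{1-\eta}N\sum_i(\psi_{i,t}+\Delta_{t+1})^2\le\Big(1-\frac\eta2\Big)V_t+\frac2\eta\Delta_{t+1}^2.$$

Smoothness and the identity $2\langle p,g\rangle=\|p\|^2+\|g\|^2-\|p-g\|^2$ give
$$f(w^{t+1})\le f(w^t)-\frac\gamma2\|\nabla f(w^t)\|^2+\frac\gamma2V_t-\Big(\frac2\eta-\frac12\Big)\frac{\Delta_{t+1}^2}L.$$

Set $\Lambda_t=f(w^t)-f^\star+V_t/(2L)$, so that $\mathbb E\Lambda_0\le\Lambda$. The combined coefficient of $\Delta_{t+1}^2$ is negative, and therefore
$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t-\frac\eta{8L}\big(\|\nabla f(w^t)\|^2+V_t\big).$$
Summing over $t$ proves the first claim. Under the additional hypothesis, $\|\nabla f(w^t)\|^2+V_t\ge2\mu\Lambda_t$, which proves the second. ∎

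## B Proofs of Privacy Analysis

### B.1 Proof of Proposition 1

Start at $x^0=0$, and let every record of $D$ be $\frac\mu2\|x\|^2$. All gradients and thresholds vanish, so $x^T=0$ with certainty.

Form $D'$ by replacing one record with $\frac\mu2\|x-y\|^2$, where $y\ne0$. Its minimizer is $x^\star=y/N\ne x^0$. Each anchor is an earlier or current iterate. If none of $x^0,\dots,x^k$ equals $x^\star$, then $C_{2k}>0$, so $x^{k+1}$ has a conditional density. By induction, $x^T$ has a density.

The event $\{x^T=0\}$ thus has probability $1$ under $D$ and probability $0$ under $D'$. ∎

### B.2 Proof of Theorem 3

For DP-SC, fix the solver's random seed, which is independent of the data. In any pair of neighbors, one dataset has an empty record, so its signal is zero. The other signal has norm at most one by Lemma 1(a). Each iteration is therefore a round with $C=1$. Composition gives (1) with $\nu=\sqrt T/\sigma$, and concavity preserves (1) when we average over the seed.

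In DP-SC$^+$, all of $x,w^t,g_i,r_i,b,C$ are functions of earlier releases. Emptying a record changes the stacked query of line 1 by at most $1$, and the clipped sum of line 3 by at most $C$. Composition applies again. ∎

### B.3 Proof of Theorem 4

Put $Q=a/(N\alpha)$. All implicit constants below are universal.

**Lower bound.** Since $6+3t\le6e^{(1+t^2)/4}$, inequality (4) implies $\alpha^2\ge\frac{\varrho^2}{120}\exp(-3m^2\nu^2/(d+2))$. Hence
$$\nu^2\ge\frac{d+2}{3m^2}\log\frac\varrho\alpha\qquad\text{whenever }\varrho\ge120\alpha.$$

The choice $(m,\varrho)=(N,R)$ gives a constant multiple of the first term of $\mathcal B$. It also covers the second term when $Q<120/N$.

Otherwise take $m=\lceil120/Q\rceil\le N$ and $\varrho=ma/N$. If $Q\ge120$, then $m=1$ and $\nu^2\gtrsim(d+2)\log Q$. If $Q<120$, then $m\le240/Q$ and $\nu^2\gtrsim(d+2)Q^2$. Thus $\mathcal B^\star\gtrsim\mathcal B$.

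As $\varrho/\alpha\to\infty$, (4) also gives $m^2\nu^2\ge(1-o(1))(d+2)\log(\varrho^2/\alpha^2)$. Use $(1,a/N)$ when $\alpha\to0$ and $a>0$, and use $(N,R)$ in the other cases. This gives $\liminf\mathcal B^\star/\mathcal B\ge1$ in both limits.

**Two subroutines.** Write $\phi=\phi_{x^\star}$. Treat any record that violates Assumptions 1–2 as empty. Let $t\ge1$.

- $\mathrm{Coarse}(t)$ releases $\sum_i\mathcal S_{x_i^\star,a}+\sigma\xi$ in each round, where $x_i^\star=\arg\min f_i$ and empty records send zero. It divides by $N$ and moves as in Lemma 2 with $\varsigma=\sigma/N$. The lemma applies because $\|x_i^\star-x^\star\|\le\|\nabla f_i(x^\star)\|/\mu\le a$.
- $\mathrm{Fine}(t)$ runs Algorithm 1 with $w^k=x^\star$ and $h^k=0$.

Give them budgets $B=(d+2)N^{-2}\log(2t)$ and $B=(d+2)\log(2t)$ respectively, spread over $k$ rounds with $\sigma^2=k/B$. In both cases $(1-\eta)^k\to1/(2t)$ as $k\to\infty$. For large $k$, conditionally on the input state,
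$$\mathbb E\phi_{\rm out}^2\le\phi_{\rm in}^2/t+6a^2\quad(\mathrm{Coarse}),\qquad\mathbb E\phi_{\rm out}^2\le\phi_{\rm in}^2/t\quad(\mathrm{Fine}).$$

**Stage 1 (localization).** Let $A=\max\{a,\alpha/3\}$. Run $\mathrm{Coarse}(R^2/A^2)$ from $(x^0,R)$, where $\phi\le R$. The output $P$ has $\mathbb E\phi(P)^2\le7A^2$. If $a\le\alpha/3$, stop. Otherwise $A=a$, and we continue with a parameter $t\ge1$ chosen in Stage 4.

**Stage 2 (confidence).** We adapt the median selection of Nemirovski & Yudin (1983). Let $J$ be the least odd integer that is at least $4+8\log_2t$. Run $\mathrm{Coarse}(t^4)$ independently $J$ times from $P$, obtaining $P_j=(x_j,r_j)$.

Let $M$ be the median of the values $\phi(P_j)$, and put $V=\phi(P)^2/t^4+6a^2$. Markov's inequality and a union bound give
$$\Pr[M>z\mid P]\le(4V/z^2)^{J/2}.$$
If $\phi(P)\le t^2a$, this is at most $t^{-4}(28a^2/z^2)^2$ for $z\ge8a$. Otherwise, integrating the tail gives $\mathbb E[M^2\mid P]\le8V\le56\phi(P)^2/t^4$. Combining the two cases,
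$$\mathbb E\big[M^2\mathbf 1\{M>8a\}\big]=O(a^2/t^4).\tag{8}$$

Let $\rho_j$ be the median Euclidean distance from $P_j$ to $P_1,\dots,P_J$. Choose $j$ minimizing $\rho_j$, and set $(c,r)=(x_j,r_j+2\rho_j)$.

The set $\{\phi\le M\}$ lies in the ball of radius $M$ around $(x^\star,M)$, and it contains a majority of the points. So $\rho_j\le2M$. Two majorities intersect, so some $P_l$ with $\phi(P_l)\le M$ lies within $\rho_j$ of $P_j$. Lemma 1(d), with $\Delta=r-r_l\in[\rho_j,3\rho_j]$, gives $\phi(c,r)\le7M$.

**Stage 3 (averaging).** We use Lipschitz extensions, as in Asi et al. (2022). Let
$$p_i=f_i-\frac\mu4\|\cdot-c\|^2,\qquad\tilde p_i(x)=\inf_y\{p_i(y)+29\tau\|x-y\|\},$$
with $\tilde p_i=0$ for an empty record. Each $\tilde p_i$ is finite, convex and $29\tau$-Lipschitz. Define
$$q=\arg\min_x\ \frac1N\sum_i\tilde p_i(x)+\frac\mu4\|x-c\|^2.$$
This objective is $(\mu/2)$-strongly convex. Hence $\|q-c\|\le58a$, and $q$ moves by at most $58a/N$ between neighbors.

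Release $\hat x=q+a\zeta/(t\sqrt d)$ with $\zeta\sim\mathcal N(0,I_d)$, at budget $58^2dt^2/N^2$. Set $\hat r=(r+a)/t$.

Suppose $M\le8a$. Then $\|c-x^\star\|\le56a$ and $r\le112a$, so $\|\nabla p_i(x^\star)\|\le29\tau$. The tangent plane of $p_i$ at $x^\star$ is then a $29\tau$-Lipschitz minorant of $p_i$, so it also supports $\tilde p_i$ at $x^\star$. It follows that $q=x^\star$ and
$$\phi(\hat x,\hat r)=O\big((a/t)(1+\|\zeta\|^2/d)\big).$$

Suppose instead $M>8a$. Since $\|\hat x-x^\star\|\le\|c-x^\star\|+58a+a\|\zeta\|/\sqrt d$ and $\phi(c,r)\le7M$,
$$\phi(\hat x,\hat r)=O\big(tM(1+\|\zeta\|^2/d)\big).$$

The noise $\zeta$ is independent of $M$. So (8) gives $\mathbb E\phi(\hat x,\hat r)^2\le K_0a^2/t^2$ for a universal constant $K_0\ge9$.

**Stage 4 (refinement).** Choose $t=\min\{\sqrt{K_0}\,a/\alpha,\ N\}\ge1$. If $K_0Q^2\le1$, the mean squared error is already at most $\alpha^2$. Otherwise $t=N$, and running $\mathrm{Fine}(K_0Q^2)$ from $(\hat x,\hat r)$ reduces it to $\alpha^2$.

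**Total budget.** Stage 1 costs at most $(d+2)N^{-2}\log(20R^2/(a^2+\alpha^2))$. Stages 2 and 3 cost $O(dt^2/N^2)=O(d\min\{Q^2,1\})$. Stage 4, when it is run, costs $(d+2)\log(2K_0Q^2)$. Therefore
$$\mathcal B^\star\le\mathcal B+O\big(d\,(N^{-2}+\min\{Q^2,1\})\big).$$
The remainder is always $O(\mathcal B)$, and it is $o(\mathcal B)$ in both limits. ∎
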